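# Uniform Asymptotic Regularity of Nonlinear Semigroups and Sets of Absolute Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines at which lags $s$ the uniform asymptotic regularity of a semigroup $\{T_t:t\ge0\}$ has to be checked. The semigroups considered are nonexpansive and strongly continuous, and have a common fixed point. We describe all groups of regular lags that occur in Hilbert spaces. We then prove that, in Hilbert spaces, regularity on a $\sigma$-compact set $E\subset(0,\infty)$ always forces regularity at every lag if and only if $E$ is not a set of absolute convergence of trigonometric series. For linear semigroups on a whole Hilbert space the corresponding condition is that $E$ is not an Arbault set. For semigroups in reflexive Banach spaces with a weakly sequentially continuous duality mapping it is that $E$ generates the group $\mathbb R$. The three conditions differ even for compact sets.

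**Mathematics Subject Classification.** 47H20, 47H09, 47D06, 43A46

**Keywords:** Nonexpansive semigroup; Uniform asymptotic regularity; Set of absolute convergence; Arbault set; Common fixed point.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $X$. By a *semigroup* in $X$ we mean a family $\Gamma=\{T_t:t\ge0\}$ of nonexpansive self-mappings of such a set, with $T_0=I$, $T_sT_t=T_{s+t}$, and $t\mapsto T_tx$ continuous for each $x\in C$. Its set $F(\Gamma)$ of common fixed points is always supposed nonempty. For a nonempty bounded set $B\subset C$, put

$$d_B(r,s)=\sup_{x\in B}\|T_{|s|}T_rx-T_rx\|,\qquad r\ge0,\ s\in\mathbb R.$$

Many convergence theorems assume one of the following conditions, for every such $B$:

$$\lim_{r\to\infty}d_B(r,s)=0\quad\text{for each }s\ge0,\tag{UAR}$$

$$\lim_{r\to\infty}\ \sup_{s\ge0}d_B(r,s)=0.\tag{UARC}$$

See, e.g., Aleyner and Reich [2] and López Acedo and Suzuki [12]. Yao and Noor [16] used (UARC) in reflexive Banach spaces with a weakly sequentially continuous duality mapping. Ceng and Wong [7] combined it with an equilibrium problem. They allow more general sets of times, and in our setting their result reads as follows.

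**Theorem 1.1.** See Ceng and Wong [7, Theorem 3.1]. Let $\Gamma$ be a semigroup in a Hilbert space satisfying (UARC), and let $f:C\to C$ be a contraction. Let $\Phi$ be a bifunction with the properties (A1)-(A4) of [7], with resolvents $S_r$ and with a solution set $EP(\Phi)$ that meets $F(\Gamma)$. Suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\{\beta_n\}$ stays away from $0$ and $1$, $l_n\to\infty$, $\inf r_n>0$ and $r_{n+1}-r_n\to0$. Then the iterates

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{l_n}S_{r_n}x_n,\qquad x_0\in C,$$

converge strongly to a point of $F(\Gamma)\cap EP(\Phi)$.

Both regularity conditions involve a continuum of lags $s$. The common fixed points, on the other hand, are determined by two lags.

**Theorem 1.2.** See Suzuki [15]. If $a,b>0$ and $a/b$ is irrational, then $F(\Gamma)=F(T_a)\cap F(T_b)$.

It is therefore natural to ask which lags suffice to verify (UAR) or (UARC). Define

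$$\Lambda(\Gamma)=\{s\in\mathbb R:\ \lim_{r\to\infty}d_B(r,s)=0\text{ for every bounded }B\subset C\}.$$

This is a subgroup of $\mathbb R$, which we call the *lag group* of $\Gamma$. A nonempty set $E\subset(0,\infty)$ is a *test set* for a class of semigroups if $E\subset\Lambda(\Gamma)$ implies (UAR) for every $\Gamma$ in the class. For linear semigroups, regularity at one lag is settled by the following theorem.

**Theorem 1.3.** See Katznelson and Tzafriri [11]. A linear contraction $T$ of a complex Banach space satisfies $\|T^{n+1}-T^n\|\to0$ if and only if its spectrum contains no point of the unit circle other than possibly $1$.

The answer involves two classical kinds of thin sets; see [3, 6]. A set $E\subset\mathbb R$ is an *N-set*, or set of absolute convergence, if there are numbers $a_n\ge0$ with

$$\sum_{n=1}^\infty a_n=\infty\quad\text{and}\quad\sum_{n=1}^\infty a_n|\sin ns|<\infty,\quad\forall s\in E.$$

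It is an *Arbault set* if $\sin n_ks\to0$ on $E$ for some integers $1\le n_1<n_2<\cdots$.

In this paper we determine all lag groups of semigroups in Hilbert spaces (Theorem 3.1). For a $\sigma$-compact set $E\subset(0,\infty)$ we then obtain the following criteria.

| Class of semigroups | $E$ is a test set if and only if |
|---|---|
| Linear, on a whole Hilbert space (Theorem 3.3) | $E$ is not an Arbault set |
| Arbitrary, in Hilbert spaces (Theorem 3.2) | $E$ is not an N-set |
| Arbitrary, in the spaces of Yao and Noor (Theorem 3.4) | $E$ generates the group $\mathbb R$ |

Compact examples separate the three rows, so the nonlinear answer cannot be read off from the linear theory. No countable set is a test set in any row. By contrast, (UARC) can be verified in Hilbert spaces along any unbounded set that lies in no cyclic subgroup of $\mathbb R$ (Theorem 3.5).

The first row is a short consequence of Theorem 1.3 and the theorem of Gearhart and Prüss, and is included for comparison. The separation arguments in Lemma 2.6 and Corollary 3.1 come from the theory of thin sets and of saturated subgroups; see [6] and Host, Méla and Parreau [10]. Averaging an embedding to obtain positive definite functions is an idea used by Aharoni, Maurey and Mityagin [1]. To our knowledge, the results on nonlinear semigroups are new.

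## 2. Preliminaries

For $y\in C$ and $s\in\mathbb R$, write $\rho_y(s)=\|T_{|s|}y-y\|$.

**Lemma 2.1.** The function $\rho_y$ is even, continuous and subadditive on $\mathbb R$. Moreover, $\rho_{T_ry}(s)$ is nonincreasing in $r$, and

$$\rho_{T_ry}(s)\ge\rho_y(s)-2\rho_y(r).$$

*Proof.* Let $s\ge t\ge0$. Both $T_{s+t}y$ and $T_{s-t}y$ are within $\rho_y(t)$ of $T_sy$, which gives subadditivity. Monotonicity in $r$ follows from nonexpansiveness. The last inequality holds because $y\mapsto\rho_y(s)$ is $2$-Lipschitz. □

Consequently $\Lambda(\Gamma)$ is a group, and $d_B(r,s)$ is nonincreasing in $r$ and lower semicontinuous in $s$. Also, $d_B(r,s)\le2\sup_{x\in B}\|x-p\|$ for $p\in F(\Gamma)$.

All measures below are positive Borel measures. For a finite measure $\mu$ on $\mathbb R$, put

$$\psi_\mu(s)=\int(1-\cos\omega s)\,d\mu(\omega).$$

If $\mathcal M=\{M_k\}_{k\ge1}$ is a sequence of nonempty sets of probability measures on $\mathbb R$, put

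$$\Lambda(\mathcal M)=\{s\in\mathbb R:\ \lim_{k\to\infty}\sup_{\mu\in M_k}\psi_\mu(s)=0\}.$$

The space $C(\mathbb R)$ is separable and metrizable for locally uniform convergence. Hence each $M_k$ can be replaced by a countable subset without changing these suprema.

We write $\Delta_sh=h(\cdot+s)-h$. The next lemma is Plancherel's theorem, with $d\sigma_h=\|\hat h(\omega)\|^2d\omega$.

**Lemma 2.2.** Let $H$ be a Hilbert space and $h\in L^2(\mathbb R;H)$. There is a measure $\sigma_h$ of mass $\|h\|_2^2$ such that $\|\Delta_sh\|_2^2=2\psi_{\sigma_h}(s)$ for all $s$.

**Lemma 2.3.** See [8, 13]. Let $\{e^{tL}\}$ be a strongly continuous linear semigroup on a complex Hilbert space, let $s>0$ and let $|\zeta|=1$. Then $\zeta$ lies outside the spectrum of $e^{sL}$ if and only if the resolvents $(i\omega-L)^{-1}$ exist and are uniformly bounded on $\{\omega\in\mathbb R:e^{i\omega s}=\zeta\}$.

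**Lemma 2.4.** See [9]. Let $T$ be a nonexpansive self-mapping of a closed convex set in a Hilbert space. If $y_n\to w$ weakly and $\|Ty_n-y_n\|\to0$, then $Tw=w$.

**Lemma 2.5.** Let $K\subset\mathbb R$ be nonempty and compact, and let $W\subset C(K)$ be nonempty and convex. Either some $w\in W$ is strictly negative on $K$, or there is a probability measure $\nu$ on $K$ with $\int w\,d\nu\ge0$ for all $w\in W$.

*Proof.* If the first alternative fails, separate $W$ from the open convex cone of strictly negative functions. The separating functional is a nonzero positive measure, which we normalize. □

**Lemma 2.6.** Let $E\subset(0,\infty)$ be $\sigma$-compact and not an N-set. There are constants $A>0$ and $0<a\le1\le b$, and a probability measure $\nu$ on a compact subset of $E\cap[a,b]$, such that

$$1-\cos\omega t\le A\int(1-\cos\omega s)\,d\nu(s),\qquad\forall\omega\in\mathbb R,\ t\in[0,b].\tag{2.1}$$

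*Proof.* Write $E$ as the union of increasing nonempty compact sets $K_k$. Suppose that for every $k$ some convex combination $w_k$ of the functions $|\sin ns|$, $n\ge1$, is less than $2^{-k}$ on $K_k$. Then $\sum_kw_k(s)=\sum_na_n|\sin ns|$ is finite on $E$, where $a_n\in[0,\infty]$ and $\sum a_n=\infty$. If all $a_n$ are finite, $E$ is an N-set. If some $a_n=\infty$, then $\sum_m|\sin mns|$ vanishes on $E$, and again $E$ is an N-set.

Lemma 2.5 therefore gives $\delta>0$ and a probability measure $\nu$ on some $K_k$ with

$$\int|\sin ns|\,d\nu(s)\ge\delta,\qquad n=1,2,\dots.$$

Choose $0<a\le1\le b$ with $K_k\subset[a,b]$, and an integer $Q\ge2$ with $b/Q\le\delta/2$. For real $\omega\ge1$, Dirichlet's approximation theorem gives integers $1\le q\le Q$ and $n\ge1$ with $|q\omega-n|\le1/Q$. Thus $|\sin ns|\le Q|\sin\omega s|+\delta/2$ on $K_k$, and

$$\int|\sin\omega s|\,d\nu(s)\ge\frac{\delta}{2Q}.$$

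For $0<\omega<1$, apply this to $m\omega$, where $m=\lceil1/\omega\rceil\le2/\omega$. It follows that

$$\int|\sin\omega s|\,d\nu(s)\ge\frac{\delta}{4Q}\min\{1,|\omega|\}\ge\frac{\delta}{4Qb}|\sin\omega t|$$

for all $\omega\in\mathbb R$ and $t\in[0,b]$. Squaring, using the Cauchy-Schwarz inequality and replacing $\omega$ by $\omega/2$, we obtain (2.1). □

The last lemma is the source of our examples.

**Lemma 2.7.** Let a countable set be partitioned into nonempty sets $J_1,J_2,\dots$. For each of its elements $j$, let $\{U^j_t\}_{t\in\mathbb R}$ be a strongly continuous group of linear isometries of a Banach space $X_j$, and let $e_j\in X_j$ with $\|e_j\|\le1$. On the $\ell^2$-sum $X$ of the $X_j$, define $V_t$ by

$$V_t|_{X_j}=e^{-t/k}U_t^j,\qquad j\in J_k.$$

Let $D$ be the closed convex hull of $0$ and all the vectors $U_u^je_j$, $u\in\mathbb R$. Then $\{V_t\}$ is a semigroup whose orbits tend to $0$, the bounded set $D$ is invariant, and for $s\ge0$,

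$$\lim_{r\to\infty}\sup_{x\in D}\|V_{r+s}x-V_rx\|=\limsup_{k\to\infty}\ \sup_{j\in J_k}\|U_s^je_j-e_j\|.\tag{2.2}$$

*Proof.* Continuity and convergence of the orbits follow from dominated convergence. Invariance follows from $V_tU_u^je_j=e^{-t/k}U_{t+u}^je_j\in D$.

A continuous convex function has the same supremum on a set as on its closed convex hull. Hence the supremum over $D$ in (2.2) equals $\sup_ke^{-r/k}b_k$, where

$$b_k=\sup_{j\in J_k}\|e^{-s/k}U_s^je_j-e_j\|\le2.$$

As $r\to\infty$, this tends to $\limsup_kb_k$. Finally, $b_k$ differs from $\sup_{j\in J_k}\|U_s^je_j-e_j\|$ by at most $s/k$. □

## 3. Characterization Theorems

We begin with the lag groups. Condition (ii) below covers every $L^p$ space with $1\le p<\infty$, by means of the Mazur map; see [4, Chapter 9].

**Theorem 3.1.** For a set $\Lambda\subset\mathbb R$, the following are equivalent:

(i) $\Lambda$ is the lag group of a semigroup in a Hilbert space;

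(ii) $\Lambda$ is the lag group of a semigroup in a Banach space whose closed unit ball is uniformly homeomorphic to a subset of a Hilbert space;

(iii) $\Lambda=\Lambda(\mathcal M)$ for some sequence $\mathcal M$ of nonempty sets of probability measures;

(iv) $\Lambda$ is the lag group of a semigroup on the whole of $\ell^2$, all of whose orbits converge strongly to $0$.

*Proof.* Clearly (iv) implies (i), and (i) implies (ii). The remaining implications are proved in three steps.

**Step 1.** (ii) implies (iii). Indeed, let $\Psi$ embed the unit ball in a Hilbert space, with $\Psi$ and $\Psi^{-1}$ uniformly continuous. A uniformly continuous mapping on a ball is bounded, so we may assume $\|\Psi(z)\|\le1$ for all $z$.

Fix $p\in F(\Gamma)$. For integers $m\ge1$, the sets $B_m=\{x\in C:\|x-p\|\le m\}$ are invariant. Put $\Psi_m(x)=\Psi((x-p)/m)$, and for $k\ge1$ and $x\in B_m$ define

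$$h_{k,m,x}(u)=\begin{cases}k^{-1/2}\Psi_m(T_ux),&k\le u\le2k,\\0,&\text{otherwise.}\end{cases}$$

This function $h$ has $\|h\|_2\le1$. Adding a point mass at $0$ to $m^{-1}\sigma_h$, we obtain a probability measure $\mu_{k,m,x}$ with

$$\psi_{\mu_{k,m,x}}(s)=\frac1{2m}\|\Delta_sh_{k,m,x}\|_2^2\le\frac2m.$$

Let $M_k=\{\mu_{k,m,x}:m\ge1,\ x\in B_m\}$. Because of the bound $2/m$, we have $s\in\Lambda(\mathcal M)$ if and only if

$$\lim_{k\to\infty}\sup_{x\in B_m}\|\Delta_sh_{k,m,x}\|_2=0\quad\text{for every }m.\tag{3.1}$$

For $0\le s\le k$,

$$\|\Delta_sh_{k,m,x}\|_2^2=\frac1k\int_k^{2k-s}\|\Psi_m(T_{u+s}x)-\Psi_m(T_ux)\|^2du+\theta,\tag{3.2}$$

where $0\le\theta\le2s/k$. On the interval of integration, Lemma 2.1 gives

$$\rho_{T_{2k}x}(s)\le\|T_{u+s}x-T_ux\|\le d_{B_m}(k,s).$$

If $s\in\Lambda(\Gamma)$, the upper bound and the uniform continuity of $\Psi_m$ yield (3.1).

If $s\notin\Lambda(\Gamma)$, there are $m$ and $\delta>0$ such that for every $k$ some $x\in B_m$ has $\rho_{T_{2k}x}(s)\ge\delta$. Since $\Psi_m^{-1}$ is uniformly continuous, the integrand in (3.2) is then bounded below by a positive constant independent of $k$. So (3.1) fails. Both sets are symmetric, and hence $\Lambda(\Gamma)=\Lambda(\mathcal M)$.

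**Step 2.** Every $\Lambda(\mathcal M)$ is the lag group of a semigroup on a bounded convex subset of $\ell^2$. Indeed, take each $M_k$ countable. For $j=(k,\mu)$ with $\mu\in M_k$, let $X_j=L^2(\mu;\mathbb C)$, regarded as a real space. Let $U_t^j$ be multiplication by $e^{i\omega t}$, and let $e_j=1$. Then

$$\|U_s^je_j-e_j\|^2=2\psi_\mu(s).$$

The space $X$ of Lemma 2.7 is a separable infinite-dimensional Hilbert space. By (2.2), the restriction of $\{V_t\}$ to $D$ has lag group $\Lambda(\mathcal M)$.

**Step 3.** This restriction extends to a semigroup as in (iv). Indeed, let $P_D$ be the metric projection onto $D$. Since $P_D$ is nonexpansive, Picard iteration shows that for each $x\in X$ the equation

$$y(t)=e^{-t}V_tx+\int_0^te^{-(t-u)}V_{t-u}P_Dy(u)\,du\tag{3.3}$$

has a unique continuous solution on $[0,\infty)$. Put $T_tx=y(t)$. Uniqueness gives the semigroup law, and also $T_t=V_t$ on $D$. For two solutions, the function $g(t)=e^t\|y_1(t)-y_2(t)\|$ satisfies $g(t)\le g(0)+\int_0^tg$. By Gronwall's inequality, $T_t$ is nonexpansive.

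The integral in (3.3) belongs to $(1-e^{-t})D\subset D$. So for given $t$ and $x$ there is $z\in D$ with $\|T_tx-z\|\le e^{-t}\|x\|$, and therefore

$$\|T_{t+r}x-V_rz\|\le e^{-t}\|x\|,\qquad\forall r\ge0.$$

It follows that every orbit tends to $0$, and that

$$d_B(t+r,s)\le2e^{-t}\sup_{x\in B}\|x\|+d_D(r,s).$$

Letting $r\to\infty$ and then $t\to\infty$, we see that a lag regular on $D$ is regular on every bounded set. The converse holds because $D$ is bounded. Thus $\Lambda(\Gamma)=\Lambda(\mathcal M)$. □

We can now say exactly which lags are forced by a given $\sigma$-compact set.

**Corollary 3.1.** Let $E\subset\mathbb R$ be nonempty and $\sigma$-compact. Let $E^*$ be the set of all $t\in\mathbb R$ for which there is a finite measure $\nu$ on a compact subset of $E$ with

$$1-\cos\omega t\le\int(1-\cos\omega s)\,d\nu(s),\qquad\forall\omega\in\mathbb R.\tag{3.4}$$

Then $E^*$ is the smallest lag group of a semigroup in a Hilbert space that contains $E$. In particular, every countable subgroup of $\mathbb R$ is such a lag group.

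*Proof.* If $E\subset\Lambda(\mathcal M)$ and (3.4) holds, then Fubini's theorem and dominated convergence give

$$\sup_{\mu\in M_k}\psi_\mu(t)\le\int\sup_{\mu\in M_k}\psi_\mu(s)\,d\nu(s)\to0.$$

By Theorem 3.1, every lag group in question that contains $E$ contains $E^*$.

Write $E$ as the union of increasing nonempty compact sets $K_k$. Let $M_k$ consist of all probability measures $\mu$ with $\psi_\mu\le1/k$ on $K_k$. Then $E\subset\Lambda(\mathcal M)$. Suppose that $t$ satisfies (3.4) for no finite measure on any $K_k$. Apply Lemma 2.5 to the functions $k\psi_\lambda-\psi_\lambda(t)$ on $K_k$, where $\lambda$ runs through the finite symmetric measures on $\mathbb R$. The second alternative would give (3.4), so the first holds. After scaling, we obtain $\lambda$ with $\psi_\lambda(t)=1$ and $\psi_\lambda<1/k$ on $K_k$.

The probability measure

$$\mu=e^{-\lambda(\mathbb R)}\sum_{n=0}^\infty\frac{\lambda^{*n}}{n!}$$

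has $\psi_\mu=1-e^{-\psi_\lambda}$. Thus $\mu\in M_k$ and $\psi_\mu(t)=1-e^{-1}$. Since $k$ is arbitrary, $t\notin\Lambda(\mathcal M)$. This proves $E^*=\Lambda(\mathcal M)$, and it shows that only measures on the sets $K_k$ are needed in (3.4).

If $E$ is a countable subgroup, take the $K_k$ finite. For $t\notin E$ there is a character $\chi$ of the discrete group $\mathbb R$ with $\chi=1$ on $E$ and $\chi(t)\ne1$. By Kronecker's approximation theorem, $\chi$ is a limit of functions $e^{i\omega s}$ on the finite set $K_k\cup\{t\}$. Hence (3.4) fails, and $E^*=E$. □

The next theorem identifies the test sets in Hilbert spaces.

**Theorem 3.2.** Let $E$ be a nonempty subset of $(0,\infty)$.

(a) $E$ fails to be a test set for semigroups in Hilbert spaces if and only if there are probability measures $\lambda_k$ on $[1,\infty)$ with $\psi_{\lambda_k}(s)\to0$ for every $s\in E$.

(b) If $E$ is $\sigma$-compact, the following are equivalent:

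(i) $E$ is a test set for semigroups in Hilbert spaces;

(ii) $E$ is not an N-set;

(iii) there are $c>0$ and a probability measure $\nu$ on a compact subset of $E$ such that every semigroup in every Hilbert space satisfies

$$\|T_ty-y\|\le c(1+t)\Big(\int\|T_sy-y\|^2d\nu(s)\Big)^{1/2},\qquad\forall y\in C,\ t\ge0.\tag{3.5}$$

*Proof.* We divide the argument into four steps.

**Step 1.** Assertion (a) holds. Indeed, given such measures, take $M_k=\{\lambda_k\}$. For $\omega\ge1$ we have $\int_0^2(1-\cos\omega s)\,ds\ge1$. By dominated convergence, $\psi_{\lambda_k}$ cannot tend to $0$ on all of $[0,2]$. Hence $E\subset\Lambda(\mathcal M)\ne\mathbb R$, and $E$ is not a test set by Theorem 3.1.

Conversely, if $E$ is not a test set, Theorem 3.1 gives $\mathcal M$ and $t$ with $E\subset\Lambda(\mathcal M)$ and $t\notin\Lambda(\mathcal M)$. Choose $\delta>0$, $k_j\to\infty$ and $\mu_j\in M_{k_j}$ with $\psi_{\mu_j}(t)\ge\delta$. Fix an integer $q\ge1$ with $t^2/q^2\le\delta$. Then

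$$\mu_j(\{|\omega|\ge1/q\})\ge\delta/4.$$

Restrict $\mu_j$ to this set, normalize it, and let $\lambda_j$ be its image under $\omega\mapsto q|\omega|$. Since $1-\cos q\theta\le q^2(1-\cos\theta)$, we get $\psi_{\lambda_j}\le4q^2\delta^{-1}\psi_{\mu_j}$, and the right side tends to $0$ on $E$.

**Step 2.** (i) implies (ii). Indeed, if $\{a_n\}$ shows that $E$ is an N-set, then (a) applies to the measures

$$\lambda_k=\Big(\sum_{n\le k}a_n\Big)^{-1}\sum_{n\le k}a_n\delta_{2n},$$

which are defined for large $k$.

**Step 3.** (ii) implies (iii). Indeed, take $A,a,b,\nu$ from Lemma 2.6. Integrating (2.1) against $\sigma_h$, we obtain

$$\|\Delta_th\|_2^2\le A\int\|\Delta_sh\|_2^2\,d\nu(s),\qquad h\in L^2(\mathbb R;H),\ t\in[0,b].\tag{3.6}$$

Put $R=b+8Ab$ and $\ell=1+R/a$. Given $y\in C$, let

$$\varepsilon=\Big(\int\rho_y^2\,d\nu\Big)^{1/2},\qquad\eta=\max_{0\le t\le b}\rho_y(t)=\rho_y(t_0),\quad t_0\in[0,b].$$

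There is $s_0\in[a,b]$ with $\rho_y(s_0)\le\varepsilon$. Every $u\in[0,R]$ satisfies $ms_0\le u<(m+1)s_0$ for an integer $m\ge0$ with $m+1\le\ell$. By Lemma 2.1,

$$\rho_y(u)\le\eta+\ell\varepsilon,\qquad\rho_{T_uy}(t_0)\ge\rho_{T_{(m+1)s_0}y}(t_0)\ge\eta-2\ell\varepsilon.\tag{3.7}$$

Define $h(u)=T_uy-y$ on $[0,R]$, and $h(u)=0$ elsewhere. The second estimate in (3.7) gives

$$\|\Delta_{t_0}h\|_2\ge\sqrt{R-b}\,(\eta-2\ell\varepsilon).$$

For $s\in[a,b]$ we have $\|\Delta_sh(u)\|\le\rho_y(s)$ on $[0,R-s]$. Outside this interval, $\Delta_sh$ is supported on two intervals of length $s$, where the first estimate in (3.7) applies. Hence

$$\|\Delta_sh\|_2^2\le R\rho_y(s)^2+2b(\eta+\ell\varepsilon)^2.$$

Substitution in (3.6) yields

$$\sqrt{R-b}\,(\eta-2\ell\varepsilon)\le\sqrt{AR}\,\varepsilon+\sqrt{2Ab}\,(\eta+\ell\varepsilon).$$

Since $\sqrt{R-b}=2\sqrt{2Ab}$, this gives $\eta\le c\varepsilon$ with $c=5\ell+\sqrt{R/(2b)}$. Finally, $b\ge1$ and subadditivity give $\rho_y(t)\le(1+t)\eta$, which proves (3.5).

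**Step 4.** (iii) implies (i). Indeed, taking $y=T_rx$ in (3.5), we have

$$d_B(r,t)^2\le c^2(1+t)^2\int d_B(r,s)^2\,d\nu(s).\tag{3.8}$$

If $E\subset\Lambda(\Gamma)$, the integral tends to $0$ by dominated convergence. □

**Remark 3.1.** By (3.8), a rate of asymptotic regularity that holds uniformly on a $\sigma$-compact test set holds at every lag, up to the factor $c(1+t)$. Inequality (3.5) may be viewed as a stable form of Theorem 1.2. The assumption of $\sigma$-compactness cannot be dropped from (b). Arbault sets are never test sets, by (a), and some of them are not N-sets; see [3, 6].

We next compare Theorem 3.2 with the linear case and with the Banach space case.

**Theorem 3.3.** The lag groups of linear semigroups defined on a whole Hilbert space are exactly the groups $\Lambda(\mathcal M)$ in which every $M_k$ consists of point masses. A nonempty set $E\subset(0,\infty)$ is a test set for these semigroups if and only if it is not an Arbault set.

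*Proof.* Complexify the space, and let $L$ be the generator. Put $m(\omega)=\|(i\omega-L)^{-1}\|^{-1}$, with $m(\omega)=0$ when $i\omega$ is in the spectrum. The Neumann series shows that $m$ is $1$-Lipschitz. By Lemma 2.3, a point $\zeta$ of the unit circle is therefore in the spectrum of $T_s$, $s>0$, if and only if there is a sequence with $m(\omega_j)\to0$ and $e^{i\omega_js}\to\zeta$. Theorem 1.3 now gives $\Lambda(\Gamma)=\Lambda(\mathcal M)$ for

$$M_k=\{\delta_0\}\cup\{\delta_\omega:m(\omega)\le1/k\}.$$

Conversely, for point masses the operators $V_t$ in Step 2 of Theorem 3.1 are diagonal. The norm of $V_{r+s}-V_r$ then equals the supremum over $D$ in (2.2), so $\{V_t\}$ has lag group $\Lambda(\mathcal M)$ on the whole space.

Step 1 of Theorem 3.2 preserves point masses. Hence $E$ fails to be a test set if and only if $e^{i\omega_js}\to1$ on $E$ for some numbers $\omega_j\ge1$. Every Arbault set has this property, with $\omega_j=2n_j$.

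Suppose that $E$ has this property. If $\{\omega_j\}$ has a finite cluster point $\omega$, then $e^{i\omega s}=1$ on $E$, and we replace $\omega_j$ by $j\omega$. So we may assume $\omega_j\to\infty$. Pass to a subsequence that converges modulo $2$ and has gaps tending to infinity. Then $\omega_{j+1}-\omega_j=2n_j+o(1)$ with integers $n_j\to\infty$, and $\sin n_js\to0$ on $E$. Thus $E$ is an Arbault set. □

**Theorem 3.4.** Every $\sigma$-compact subgroup $\Lambda$ of $\mathbb R$ is the lag group of a semigroup in a reflexive smooth Banach space with a weakly sequentially continuous duality mapping. Consequently, a nonempty $\sigma$-compact set $E\subset(0,\infty)$ is a test set for semigroups in such spaces if and only if it generates $\mathbb R$ as a group.

*Proof.* Write $\Lambda$ as the union of increasing compact symmetric sets $K_k$ containing $0$. For integers $k,l\ge1$, define

$$N_{k,l}(u)=\inf\Big\{\frac mk+l\,|u-s_1-\cdots-s_m|:\ m\ge0,\ s_1,\dots,s_m\in K_k\Big\}.$$

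This function is even and subadditive. It is at most $l|u|$, and at most $1/k$ on $K_k$. Hence $f_{k,l}=\max\{1-N_{k,l},0\}$ is continuous, $f_{k,l}(0)=1$, and

$$\|\Delta_sf_{k,l}\|_\infty\le1/k,\qquad\forall s\in K_k.\tag{3.9}$$

Moreover, $f_{k,l}$ vanishes outside the $1/l$-neighborhood of the compact set $K_k+\cdots+K_k\subset\Lambda$, with $k$ summands. So it has compact support, and if $t\notin\Lambda$ and $k$ is fixed, then $f_{k,l}(t)=0$ for all large $l$.

Choose $P>l$ such that the support lies in $(-P,P)$. The $2P$-periodic function $\tilde f(u)=\max_{n\in\mathbb Z}f_{k,l}(u+2Pn)$ also satisfies (3.9), and it agrees with $f_{k,l}$ on $[-P,P]$. Let $e_{k,l}$ be a Fejér mean of $\tilde f$ within $1/4$ of it in the uniform norm. Then $\|e_{k,l}\|_\infty\le1$, and $e_{k,l}$ satisfies (3.9).

Let $X_{k,l}$ be the space of real $2P$-periodic trigonometric polynomials of degree at most that of $e_{k,l}$. Give it the $L^q$ norm for the normalized measure on a period. Since the space is finite-dimensional, we can choose $2\le q<\infty$ so that $\|\cdot\|_q\ge\frac12\|\cdot\|_\infty$ on it. Translations form a continuous group of isometries of $X_{k,l}$, and

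$$\sup_l\|\Delta_se_{k,l}\|\le1/k\quad(s\in K_k),\qquad\sup_l\|\Delta_te_{k,l}\|\ge1/4\quad(t\notin\Lambda).$$

The second inequality holds because $|e_{k,l}(t)-e_{k,l}(0)|\ge1/2$ for large $l$. Lemma 2.7, with $J_k=\{(k,l):l\ge1\}$, gives a semigroup on $D$ with lag group $\Lambda$.

The space $X$ is an $\ell^2$-sum of finite-dimensional smooth spaces, so it is reflexive and smooth. Its normalized duality mapping preserves norms, acts coordinatewise, and is continuous on each coordinate space. It is therefore weakly sequentially continuous.

For the last assertion, recall that lag groups are groups, and that the group generated by a $\sigma$-compact set is $\sigma$-compact. □

The following corollary shows that the three criteria are different. N-sets that are not Arbault sets are known (see [6]), and we give an explicit one for completeness.

**Corollary 3.2.** There are compact sets $E_1,E_2\subset(0,\infty)$ with the following properties.

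(a) $E_1$ is a test set for linear semigroups on whole Hilbert spaces. However, some semigroup on the whole of $\ell^2$, with all orbits converging strongly to $0$, is regular at every lag in $E_1$ and fails (UAR).

(b) $E_2$ is a test set for semigroups in Hilbert spaces and in all $L^p$ spaces, $1\le p<\infty$, but not for semigroups in the spaces of Theorem 3.4.

*Proof.* (a) Let $E_1$ consist of the numbers $s=\pi(1+\sum_{n\in I}2^{-n})$, where $I\subset\{1,2,\dots\}$ satisfies $|I\cap[1,k]|\le\sqrt k$ for all $k$. These sets $I$ form a closed subset of $\{0,1\}^{\mathbb N}$, so $E_1$ is compact. The $j$-th element of $I$ is at least $j^2$, and hence

$$\sum_{m=1}^\infty\frac{|\sin2^ms|}{m}\le\pi\sum_{n\in I}\sum_{m=1}^{n-1}\frac{2^{m-n}}m\le3\pi\sum_{n\in I}\frac1n<\infty.$$

Here we used $n/m\le1+n-m$. Thus $E_1$ is an N-set.

Given positive integers $m_j\to\infty$, define $n_j$ by $1/4<m_j2^{-n_j}\le1/2$. Pass to a subsequence with $n_j\ge j^2$ and $n_{j+1}\ge n_j+4$. We can successively choose $\varepsilon_j\in\{0,1\}$ so that $m_j\sum_{l\le j}\varepsilon_l2^{-n_l}$ has distance at least $1/8$ from $\mathbb Z$. Since $m_j\sum_{l>j}2^{-n_l}\le1/30$, the point $s=\pi(1+\sum_l\varepsilon_l2^{-n_l})$ of $E_1$ satisfies $|\sin m_js|\ge\sin(\pi/12)$ for all $j$. So $E_1$ is not an Arbault set, and Theorems 3.1-3.3 give (a).

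(b) Rudin [14] constructed a compact set $K\subset\mathbb R$, linearly independent over $\mathbb Q$, which carries a probability measure whose Fourier transform vanishes at infinity. Put $E_2=\{|s|:s\in K\}$, and let $\nu$ be the image of that measure on $E_2$. Then $\int\sin^2ns\,d\nu(s)\to1/2$.

If $\{a_n\}$ showed $E_2$ to be an N-set, the functions $(\sum_{n\le k}a_n)^{-1}\sum_{n\le k}a_n\sin^2ns$ would tend boundedly to $0$ on $E_2$. But their integrals tend to $1/2$. So $E_2$ is a test set in Hilbert spaces by Theorem 3.2, and in $L^p$ spaces by Theorem 3.1. By independence, the group generated by $E_2$ does not contain $s/2$ for $s\in E_2$. Theorem 3.4 completes the proof. □

Finally, we turn to the condition used in Theorem 1.1. Uniformity in the lag leads to a much simpler answer.

**Theorem 3.5.** For a nonempty set $E\subset(0,\infty)$, the following are equivalent:

(i) a semigroup in a Hilbert space satisfies (UARC) whenever $\sup_{s\in E}d_B(r,s)\to0$ as $r\to\infty$ for every bounded $B\subset C$;

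(ii) $E$ is unbounded and is not contained in $a\mathbb Z$ for any $a>0$.

*Proof.* Assume (ii), and let $\Gamma$ satisfy the hypothesis in (i). Let $x\in B$ and $y=T_rx$. Choose $s_n\in E$ with $s_n\to\infty$ such that $T_{s_n}y$ converges weakly to some $w\in C$. Every $s\in E$ is a regular lag, so Lemma 2.4 gives $T_sw=w$. The zero set of $\rho_w$ is a closed subgroup containing $E$, and hence equals $\mathbb R$. Thus $w\in F(\Gamma)$, and for every $t\ge0$,

$$\|T_ty-y\|\le2\|y-w\|\le2\liminf_{n\to\infty}\|T_{s_n}y-y\|\le2\sup_{s\in E}d_B(r,s).$$

This proves (UARC).

If $E\subset a\mathbb Z$, the rotation group of the plane with period $a$ violates (i). If $E$ is bounded, take $T_tx=(e^{-t/k}x_k)_{k\ge1}$ on $\ell^2$. Then $\|T_{r+s}-T_r\|\le s/r$, while $\sup_{s\ge0}\|T_{r+s}-T_r\|=1$ for every $r$. So (i) fails again. □

**Remark 3.2.** For the semigroups considered here, the hypothesis (UARC) of Theorem 1.1 needs to be checked only uniformly over a set such as $\{\sqrt2\}\cup\{2^n:n\ge0\}$. Without uniformity, even all rational lags do not suffice for (UAR). By Theorem 3.1 and Corollary 3.1, there is a semigroup on $\ell^2$ with strongly convergent orbits whose regular lags are exactly the rationals. We have not determined whether the criterion of Theorem 3.2 remains valid in every uniformly convex Banach space.
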